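# Cycling and convergence of the restarts of the product-ray algorithm on the product space of unit simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product-ray algorithm of Doup and Talman is used in rounds, each starting in the approximate solution of the previous one. We show that these approximate solutions need not converge. For an open set of smooth problems on the three-dimensional unit simplex, each with three regular solutions, every starting point and every sequence of grid sizes leads either to an exact solution or to endless alternation between neighbourhoods of two solutions. For starting points in any prescribed compact set of positive vectors, the same holds for an open set of three-person games and, on sufficiently fine grids, for an exchange economy with four commodities. Given the starting point and the grid sizes, almost all of these games alternate forever. On the other hand, suppose that the function has a Lipschitz derivative and that every solution is strictly complementary and is the only solution of its own linearization on its face. Then the restarts converge on fine grids, even without refinement.

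*Key words:* Nonlinear complementarity problem, V-triangulation, restart, cycling, rate of convergence.

## 1. Introduction

A simplicial restart algorithm, such as that of Merrill [9] or of van der Laan and Talman [6], computes an approximate solution, refines the grid and starts again. For the nonlinear complementarity problem (NLCP) on a product $S$ of unit simplices, Doup and Talman [2] introduced the product-ray algorithm. Its V-triangulation is built around the starting point, so a new round can begin exactly where the last one ended. They express the hope that such a round will be short, and in their experiments it is.

When the grid size tends to zero, every limit point of the approximate solutions solves the problem. It does not follow that they converge, or that a restart saves any work. For systems of equations, Saigal [10] and Saigal and Todd [11] obtained quadratic convergence by feeding an approximate Jacobian into the algorithm; see also Todd [13]. The restarts in [2] use no such information. The method of Eaves [3] follows a single connected path and so cannot jump between isolated solutions. For bimatrix games the product-ray path corresponds to the linear tracing procedure (van den Elzen and Talman [5]), and Balthasar [1] showed that an equilibrium of index $+1$ may be missed from all generic starting points. That result concerns one round. We know of no earlier example in which the sequence of rounds fails to converge.

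In this paper we give such examples, and we show that the failure survives perturbation of the data. The mechanism is that the direction in which the algorithm leaves an approximate solution is decided by the interpolation error of the previous round. However small that error is, its direction is controlled by the curvature of the function, and it can send the path to another solution. In an explicit quadratic example, with the grid sizes of [2], accuracy $E$ costs $\Omega(E^{-1/2})$ pivot steps from almost every starting point. Under the convergence condition of Section 7 it costs $O(\sqrt{\log(1/E)})$ steps.

The paper has six further sections. Section 2 recalls the path of the algorithm, and Section 3 studies small perturbations of one affine problem. Sections 4, 5 and 6 prove cycling on the unit simplex, in three-person games and in an exchange economy. Section 7 gives the convergence condition and compares it with the computations in [2].

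## 2. The path of the algorithm and the restart procedure

Let $S=\prod_{j=1}^N S^{n_j}$ and $n=\sum_j n_j$, and let $f:S\to R^{n+N}$ be continuous. We write $e(h)$ for a unit vector and $e$ for a vector of ones. A point $x$ is a *solution* if
$$x_{j,h}>0\ \Longrightarrow\ f_{j,h}(x)=\max_l f_{j,l}(x).$$
This is the NLCP for $z_j=f_j-(x_j^Tf_j)e$, and the *accuracy* of $x$ is $\max_{j,h}z_{j,h}(x)$. The algorithm follows the same path for $f$ as for $z$, since the free variables $\beta_j$ in system (3.1) of [2] absorb multiples of $e$.

A solution is *strictly complementary* if the implication above is an equivalence. It is *regular* if, in addition, the derivative of $f$, restricted to and projected on the directions of the smallest face containing it, is nonsingular.

Fix a starting point $v$ and a grid size $m^{-1}$. Every $x\ne v$ in $S$ can be written as
$$x=(1-t)v+ty,\qquad t=t(x)=\max_{v_{j,h}>0}\,(1-x_{j,h}/v_{j,h}).$$
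Here $y=y(x)\in S$ vanishes in some coordinate in which $v$ is positive. Both $t$ and $y$ are continuous for $x\ne v$, and $t(v)=0$. We use the V-triangulation with the relative projections $p_j(K)$. The following properties are contained in Definitions 3.2 and 3.3 of [2].

**(V1)** Each simplex has diameter $O(1/m)$ and lies between two levels $t=l/m$ and $t=(l+1)/m$. The function $t$ is affine on it.

**(V2)** A face $S(T)$ not containing $v$ is a union of products of *cells*, and each such product is a union of simplices. A cell of factor $j$ is the convex hull of $p_j(K_0),p_j(K_1),\ldots$ for a maximal chain $K_0\subset K_1\subset\cdots$ of nonempty subsets of $T_j$. Its grid points are the convex combinations with weights in $m^{-1}\mathbb Z$. The vertices of a maximal simplex of $S(T)$ can be ordered so that each step changes one factor $j$ by one of the vectors $(p_j(K_i)-p_j(K_{i-1}))/m$. Each of these vectors is used once.

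Let $\bar f$ be the piecewise linear approximation of $f$. Call $h$ *maximal for $j$* at $x$ if $\bar f_{j,h}(x)=\max_l\bar f_{j,l}(x)$. A *round* of the algorithm follows a continuous path from $v$ along which
$$y_{j,h}>0\ \Longrightarrow\ h\text{ is maximal for }j.\tag{2.1}$$
It ends in a solution $x^+$ of the problem for $\bar f$. Ties are broken lexicographically. This amounts to adding an arbitrarily small constant vector to $f$, after which the nondegeneracy assumption of [2] holds.

In the *restart procedure*, round $k$ has $v=x^{k-1}$ and $m=m_k$, and ends in $x^k$. The procedure *stops* if $x^k$ is an exact solution. For games and pure exchange economies, [2] takes $m_k=2^{k-1}$.

If $x=\sum_i\lambda_iu^i$ lies in the simplex with vertices $u^i$, put $\operatorname{Var}(x)=\sum_i\lambda_i|u^i-x|^2$. This vanishes only if $x$ is a vertex. If $Df$ has Lipschitz constant $L$, then $|\bar f(x)-f(x)|\le L\operatorname{Var}(x)$.

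**Lemma 2.1.** *Uniformly in $v$ and $m$:*

(a) $\operatorname{Var}(x)=O(\min\{m^{-2},t/m\})$;

(b) *if $|g|$ and the Lipschitz constant of $g$ are at most $\zeta$, then* $\bar g(x)=(1-t)g(v)+O(\zeta t)$;

(c) *if $Df$ is Lipschitz, then* $\bar f(x)=f(v)+Df(v)(x-v)+O(t(t+1/m))$.

**Proof.** We have $|u^i-v|=O(t(u^i))$, $\sum_i\lambda_it(u^i)=t$ and $t(u^i)\le t+1/m$. Hence
$$\sum_i\lambda_i|u^i-v|=O(t),\qquad \sum_i\lambda_i|u^i-v|^2=O(t(t+1/m)).$$
These estimates give (b) and (c). The second sum bounds $\operatorname{Var}(x)$, which gives (a) for $t\le1/m$. For $t\ge1/m$, (a) follows from (V1). ∎

## 3. An affine problem with three solutions

Let
$$P=\begin{pmatrix}0&-5&3&0\\2&0&-1&1\\1&-1&0&2\\0&3&-5&0\end{pmatrix},\qquad D=\operatorname{diag}(\varepsilon,1,1,\varepsilon),\quad 0<\varepsilon\le1 .$$
We treat two cases together.

- For $N=1$, take $S=S^3$, $\varepsilon=1$ and $f^0(x)=Px$.
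- For $N=3$, take $S=S^3\times S^3\times S^3$ and $f^0(x)=(PDx_2,\ Dx_3,\ Dx_1)$.

In the second case player 2 *imitates* player 3, and player 3 imitates player 1. This device comes from imitation games; see McLennan and Tourky [8]. Both problems are invariant under the *reversal* $h\mapsto5-h$. For $w\in S^3$,
$$(Pw)_3-(Pw)_2=2(w_3+w_4)-1,\tag{3.1}$$
$$(Pw)_4-(Pw)_3=-w_1+4w_2-5w_3-2w_4\le4-9w_3.\tag{3.2}$$

**Lemma 3.1.** *The problem for $f^0$ has exactly three solutions $a,b,c$, and they are regular. For $N=1$,*
$$a=\tfrac16(1,2,3,0),\qquad b=\tfrac16(0,3,2,1),\qquad c=\tfrac12(0,1,1,0).$$
*For $N=3$, $Dx_2$ is proportional to one of these vectors, and $Dx_1$ and $Dx_3$ are proportional to the indicator vector of its support.*

**Proof.** Let $w$ be a solution for $N=1$. By reversal assume $w_3\ge w_2$. Then (3.2) is negative, so $w_4=0$. Since $e(1)$ is not a solution, $w_3>0$, and (3.1) gives $w_3\ge w_1+w_2$.

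If $w_2=0$, then $(Pw)_1-(Pw)_3=3w_3-w_1>0$, which is impossible. So $w_2>0$, $w_3=w_1+w_2$ and $(Pw)_1-(Pw)_3=2w_1-w_2$. Thus $w=c$ or $w=a$.

We have $6Pa=(-1,-1,-1,-9)$ and $2Pc=(-2,-1,-1,-2)$. In each case the linear equations on the support have a unique solution. Hence $a$, $b$ and $c$ are regular.

For $N=3$, a solution satisfies
$$\operatorname{supp}x_2\subset\operatorname{argmax}Dx_3\subset\operatorname{supp}x_3\subset\operatorname{argmax}Dx_1\subset\operatorname{supp}x_1\subset\operatorname{argmax}PDx_2 .$$
So $Dx_2$, normalized, is a solution for $N=1$, and by its strict complementarity all inclusions are equalities. The linear equations on the support separate by player, which gives regularity. ∎

Now let $f=f^0+g$, where $|g|$ and the Lipschitz constant of $g$ are at most $\zeta$. We take $\zeta$ small, depending on $\varepsilon$. Since $\bar f=f^0+\bar g$ and $|\bar g|\le\zeta$, every solution for $\bar f$ is close to $a$, $b$ or $c$, uniformly in $v$ and $m$. We say that it is of *type* $a$, $b$ or $c$.

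By strict complementarity, its support and its maximal indices are those of $a$, $b$ or $c$. The other indices fall short by a margin independent of $\zeta$. By the inverse function theorem, $f$ itself has exactly one solution of each type, and it is regular if $g$ is continuously differentiable.

**Lemma 3.2.** *There is a $\delta>0$, depending only on $\varepsilon$, such that the following holds for small $\zeta$. Put $\pi=f(v)$ and*
$$r=\max_j\big(\max_h\pi_{j,h}-\pi_{j,3}\big).$$
*Suppose that $r>0$ and that*

(i) $\pi_{j,4}\le\pi_{j,3}-r$ *for all $j$;*

(ii) $\pi_{j,3}\le\pi_{j,2}+\delta r$ *for all $j$, and* $\pi_{j,3}\le\pi_{j,1}+\delta r$ *if $j$ is an imitator.*

*Then, for every $m$, the round ends in a point of type $b$.*

**Proof.** Put $s=(1-t)/t$. By Lemma 2.1(b),
$$\bar f(x)/t=s\pi+f^0(y)+O(\zeta).\tag{3.3}$$
The components of $f^0$ lie in $[-5,3]$. So at a point with $sr\ge10$, index 4 is maximal for no player, and index 3 is not maximal for the player attaining $r$.

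Now consider a point of the path with $sr\le10$. Write $o(1)$ for terms that vanish as $\delta+\zeta\to0$, and note that $e^TDy_l\ge\varepsilon$. Suppose $j$ imitates $l$.

- If 4 is maximal for $j$, then (3.3), (i) and (ii) give $(Dy_l)_4\ge(Dy_l)_h-o(1)$ for $h=1,2,3$. Hence $y_{l,4}>0$, and 4 is maximal for $l$ by (2.1).
- If 3 is maximal for $j$ and $y_{l,4}=0$, then $(Dy_l)_3\ge(Dy_l)_h-o(1)$ for $h=1,2$. Hence $y_{l,3}>0$, and 3 is maximal for $l$.

Let $j_0=1$ if $N=1$ and $j_0=2$ if $N=3$, and put $w=Dy_{j_0}/e^TDy_{j_0}$. There are three cases.

*Case 1: 4 is maximal for some player.* Then it is maximal for player 1. By (3.3), (i) and (3.2), $0\le4-9w_3+o(1)$. So $w_3<0.46$.

*Case 2: 4 is maximal for no player, and 3 is not maximal for $j_0$.* Then $w_3=0$.

*Case 3: 4 is maximal for no player, and 3 is maximal for $j_0$.* Then $y_{j,4}=0$ for all $j$, and 3 is maximal for every player. By (3.3), (ii) and (3.1), $0\le2w_3-1+o(1)$. So $w_3>0.48$.

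A point with $sr=10$ falls under Case 2. Suppose that $x^+$ were of type $a$ or $c$. At $x^+$, index 3 would then be maximal for all players and index 4 for none. So $x^+\ne v$, $sr<10$ at $x^+$, and Case 3 applies there.

Between the last point with $sr=10$ and $x^+$, the continuous function $w_3$ would move from $0$ to above $0.48$ without entering $[0.46,0.48]$. This is impossible. ∎

By reversal, the mirror images of these hypotheses give an end point of type $a$. The next lemma uses the orientation argument of Shapley [12] and Eaves and Scarf [4].

**Lemma 3.3.** *If $\zeta$ is small and $v$ is positive, the round does not end in a point of type $c$.*

**Proof.** By the lexicographic rule we may assume nondegeneracy. For $0<t\le1$, consider the map
$$y\mapsto\operatorname{Proj}_S\big(y+\bar f((1-t)v+ty)\big).$$
No fixed point $y$ is positive, because $\bar f$ has no positive solution. Hence the fixed points $(y,t)$ correspond one-to-one to the points $x\ne v$ satisfying (2.1). These form finitely many disjoint arcs and loops [2, Sections 3 and 4].

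For small $t$ the fixed point is unique, so it has index $+1$. The arc leaving $v$ meets $t=1$ only in $x^+$. By homotopy invariance, $x^+$ has index $+1$.

On the face of $c$, use the coordinates $\xi_j=x_{j,2}$. There the differences $f^0_{j,2}-f^0_{j,3}$ form the vector $2Q\xi-e$, where $Q$ is the cyclic permutation matrix of order $N$. By (V2), every partial derivative of $\bar g$ on this face is a difference quotient of $g$, and so is $O(\zeta)$. Therefore $\bar f$ has one solution of type $c$, and its index is $\operatorname{sign}\det(-2Q)=-1$. ∎

## 4. Cycling on the unit simplex

For small $\eta>0$, define on $S^3$
$$f^\eta(x)=Px-\eta\big(|x|^2-\tfrac7{18}\big)\big(e(1)+e(4)\big).$$
Since $|a|^2=|b|^2=7/18$, its solutions are $a$, $b$ and $c$.

**Theorem 4.1.** *For small $\eta$, $f^\eta$ has a $C^2$-neighbourhood in which every $f$ has exactly three solutions, all regular, and has the following property. For every $x^0\in S^3$ and all positive integers $m_1,m_2,\ldots$, the restart procedure either stops, or $x^2,x^3,\ldots$ are alternately of type $a$ and of type $b$. In the latter case every round $k\ge3$ takes at least $m_k$ pivot steps.*

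**Proof.** Let $\|f-f^\eta\|_{C^2}<\eta'$, with $\eta'$ small compared with $\delta\eta$. The interpolation of $|x|^2$ exceeds $|x|^2$ by exactly $\operatorname{Var}(x)$. So at the end point $x$ of any round,
$$f(x)-\bar f(x)=\operatorname{Var}(x)\,\big(\eta\,(e(1)+e(4))+O(\eta')\big).\tag{4.1}$$
Suppose that $x$ is not a solution, and restart in $v=x$.

If $x$ is of type $a$, then $\operatorname{Var}(x)>0$, and $\bar f_1(x)=\bar f_2(x)=\bar f_3(x)$ exceeds $\bar f_4(x)$ by a fixed margin. By (4.1),
$$r=(\eta+O(\eta'))\operatorname{Var}(x)>0,\qquad |\pi_2-\pi_3|\le\delta r.$$
Since $r$ is small, (i) also holds. By Lemma 3.2 the next end point is of type $b$. By reversal, type $b$ is followed by type $a$.

If $x$ is of type $c$, then $\pi_2\ne\pi_3$, and $\pi_1,\pi_4$ are lower by a fixed margin. So Lemma 3.2 or its mirror image applies.

Finally, a round between the types $a$ and $b$ reduces a positive coordinate to zero. It therefore passes all levels from $t=0$ to $t=1$, and by (V1) it generates at least $m_k$ simplices. ∎

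If the procedure does not stop and $m_k\to\infty$, the sequence has exactly two limit points. The accuracy still tends to zero, but slowly.

**Theorem 4.2.** *Let $f=f^\eta$ with $\eta$ small, and let $m_k=2^{k-1}$. For almost every $x^0$ the procedure never stops, and for $k\ge2$ the accuracy of $x^k$ lies between two positive constant multiples of $4^{-k}$. Reaching accuracy $E$ therefore takes $\Omega(E^{-1/2})$ pivot steps as $E\to0$.*

**Proof.** At an end point $x$ of type $a$, (4.1) shows that the accuracy is $(1-x_1)\eta\operatorname{Var}(x)$. By regularity and Lemma 2.1(a), $|x-a|=O(\eta/m^2)$. The same holds for $b$, after reversal.

Let $x^0$ be positive. By Lemma 3.3, $x^1$ is of type $a$ or $b$. It is a solution only if $a$ or $b$ is a vertex of the first triangulation. Since $m_1=1$, this means $a=p(\{1,2,3\})$ or $b=p(\{2,3,4\})$. These conditions exclude a null set of starting points.

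Suppose that $x^{k-1}$ is of type $b$ and is not a solution, so that $x^k$ is of type $a$. For $v=b$ the relative projections give
$$p(\{1,3\})=\tfrac12(1,0,1,0),\qquad p(\{1,2,3\})=\tfrac1{11}(1,6,4,0),$$
$$a=\tfrac16e(3)+\tfrac29p(\{1,3\})+\tfrac{11}{18}p(\{1,2,3\}).$$
The points $x^{k-1}$ and $x^k$ are within $O(\eta/m_k^2)$ of $b$ and $a$. So $x^k$ lies inside the corresponding cell for $v=x^{k-1}$, with third weight $11/18+O(\eta/m_k^2)$.

For $k\ge2$, the number $11m_k/18$ has distance at least $1/9$ from the integers. By (V2), $x^k$ has distance $\Omega(1/m_k)$ from every vertex of its simplex. Hence $\operatorname{Var}(x^k)=\Theta(m_k^{-2})$.

Induction and reversal complete the proof, since round $k$ takes at least $m_k$ steps. ∎

## 5. Cycling in noncooperative three-person games

In a game, $f_{j,h}(x)$ is the payoff of strategy $h$ to player $j$, and the solutions are the Nash equilibria. With two players $f$ is affine, so the first round gives an exact equilibrium. Three players suffice for cycling.

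**Theorem 5.1.** *For every $\rho>0$ there is a nonempty open set $U$ of three-person games, with four strategies for each player, having the following properties.*

(a) *Each game in $U$ has exactly three equilibria, all regular.*

(b) *Take any game in $U$, any $x^0$ with all components at least $\rho$, and any $m_1,m_2,\ldots$. The procedure either stops, or $x^1,x^2,\ldots$ are alternately of type $a$ and of type $b$. Round $k$ takes at least $m_k$ pivot steps.*

(c) *For each such $x^0$ and each sequence $(m_k)$, the procedure stops only for a null set of games in $U$.*

**Proof.** Fix $\varepsilon<\min\{1/15,\rho/3\}$. For $\{j,k,l\}=\{1,2,3\}$, give player $j$ the payoffs
$$f^0_j(x)-\eta\,x_{k,1}x_{l,1}\,e(1)-\eta\,x_{k,4}x_{l,4}\,e(4).$$
Let $U$ consist of the games whose payoffs differ from these by less than $\eta'$. We choose $\eta$ small, and then $\eta'$ much smaller. Part (a) follows from Section 3.

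Consider a round that ends in a point $x$ of type $a$. Assume that its starting point $v$ either has all components at least $\rho$ or is of type $b$. We first locate $x$, and then determine its interpolation error.

*Step 1: $x_j$ lies in one of the two cells of the face $\{1,2,3\}$ that contain $e(1)$.* Use the coordinates $(x_{j,2}/x_{j,1},\,x_{j,3}/x_{j,1})$, which preserve convex hulls. The points
$$e(1),\quad p_j(\{1,2\}),\quad p_j(\{1,3\}),\quad p_j(\{1,2,3\})$$
become $(0,0)$, $(\xi_2,0)$, $(0,\xi_3)$ and $(\xi_2',\xi_3')$. By the definition of the relative projections,
$$\xi_h=\xi'_h=\frac{v_{j,h}}{v_{j,1}}\quad\text{if }v_j>0,\qquad\qquad \xi_h=\frac{2v_{j,h}}{1-v_{j,h}}\le\xi_h'=\frac{2v_{j,h}}{v_{j,4}}\quad\text{if }v\text{ is of type }b.$$
In both cases the two cells cover the rectangle $[0,\xi_2]\times[0,\xi_3]$.

The coordinates of $a_j$ are $(2\varepsilon,3\varepsilon)$ for $j=2$ and $(\varepsilon,\varepsilon)$ for $j=1,3$. If all components of $v$ are at least $\rho$, then $\xi_h\ge\rho>3\varepsilon$. If $v=b$, then
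$$\xi_h\ge\frac{4\varepsilon}{1+5\varepsilon}>3\varepsilon\quad(j=2),\qquad \xi_h\ge\frac{2\varepsilon}{1+2\varepsilon}>\varepsilon\quad(j=1,3).$$
These strict inequalities persist for points close to $a$ and $b$. This proves the claim.

*Step 2: the interpolation error.* In both cells, the first coordinate decreases strictly along $e(1)$, $p_j(\{1,h\})$, $p_j(\{1,2,3\})$. Each decrease is bounded below in terms of $\varepsilon$ and $\rho$.

Write $x=\sum_i\lambda_iu^i$, with the vertices ordered as in (V2). Then $u^i_{j,1}$ is nonincreasing in $i$ for every $j$. Moreover, for a constant $\Lambda=\Lambda(\varepsilon,\rho)$,
$$|u^i_j-u^{i'}_j|\le\Lambda\,|u^i_{j,1}-u^{i'}_{j,1}|.\tag{5.1}$$
For a bilinear function $B(x_k,x_l)$, the interpolation error is
$$\bar B(x)-B(x)=\tfrac12\sum_{i,i'}\lambda_i\lambda_{i'}B(u^i_k-u^{i'}_k,\ u^i_l-u^{i'}_l).$$
Let $\Gamma_j$ be this error for $B=x_{k,1}x_{l,1}$. Each of its terms is nonnegative. By (5.1), the error for a general $B$ is at most $\Lambda^2\|B\|\Gamma_j$ in absolute value. Since the fourth coordinates vanish on this face,
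$$f_j(x)-\bar f_j(x)=\Gamma_j\big(\eta\,e(1)+O(\Lambda^2\eta')\big).$$
If all $\Gamma_j$ vanish, $x$ is an equilibrium. Otherwise, for small $\eta'$, a restart in $x$ has
$$r=(\eta+O(\Lambda^2\eta'))\max_j\Gamma_j>0$$
and satisfies (i) and (ii) of Lemma 3.2. So it ends in a point of type $b$.

By Lemma 3.3, $x^1$ is of type $a$ or $b$. Steps 1 and 2, their mirror images and induction now give the alternation in (b). Every round ends at $t=1$, which gives the bound on the number of steps.

*Step 3: proof of* (c). Suppose the procedure stops in round $k$, say in a point of type $a$. The terminal simplices $\sigma_1,\ldots,\sigma_k$ are six-dimensional. If all weights $\lambda_i$ of $x^k$ in $\sigma_k$ were positive, then $\Gamma_j>0$, and $x^k$ would not be an equilibrium. So some weight vanishes.

Fix the index sets, permutations and integer vectors that describe $\sigma_1,\ldots,\sigma_k$. There are countably many choices. The vertices of $\sigma_i$ are rational functions of $x^{i-1}$, and the terminal basis of each round is nonsingular. By Cramer's rule, $x^1,\ldots,x^k$ and the weights in $\sigma_k$ are rational functions of the game $G$. It suffices to show that no weight is the zero function.

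Evaluate these rational functions at a game $G$ near $f^0$ whose payoffs are affine in $x$. Interpolation is then exact and the equilibria are regular, so all the linear systems are nonsingular. They return the exact equilibria $a(G)$ and $b(G)$ in turn. The weights are the affine coordinates of $a(G)$ with respect to $\sigma_k$, and may now be negative.

For each player, add to $f^0_j$ a small vector times $x_{l,1}$, where $l$ is the opponent on whom $f^0_j$ depends. This leaves $b(G)$ unchanged, and hence also $\sigma_k$. Meanwhile $a(G)$ sweeps out a relatively open subset of its face. So no weight vanishes identically. ∎

## 6. Cycling in a pure exchange economy

The solutions above lie on the boundary of $S$. This is not essential.

We use the following theorem of Mas-Colell [7]. Let $z$ be continuous on the positive price vectors and bounded below. Suppose that it satisfies Walras' law and that $|z|\to\infty$ at the boundary. Then for every compact set of positive prices there is an exchange economy whose excess demand equals $z$ on that set and whose equilibria are exactly the zeros of $z$.

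**Theorem 6.1.** *For every compact set $V$ of positive prices in $S^3$, there are an integer $m_0$ and an exchange economy with four commodities and exactly three equilibria, all regular and positive, with the following property. If $x^0\in V$ and all $m_k\ge m_0$, the procedure either stops, or $x^2,x^3,\ldots$ alternate between disjoint neighbourhoods of two of the equilibria. It stops only if an equilibrium is a vertex of one of the triangulations.*

**Proof.** Let $\chi$ be a smooth function equal to 1 near $a$ and $c$, and equal to 0 near $b$. Put
$$g(x)=-\eta|x|^2\big(\chi(x)e(2)+(1-\chi(x))e(3)\big),\qquad f_h(x)=(Px)_h+g_h(x)+\kappa/x_h .$$
We choose $\eta$, $\kappa/\eta$ and $1/m_0$ small, in this order, and write $o(1)$ for terms that can be made small in this way.

The function $z=f-(x^Tf)e$ satisfies the hypotheses of Mas-Colell's theorem. Its zeros solve $x_h(\beta-(Px)_h-g_h(x))=\kappa$ for all $h$ and some $\beta$. By Lemma 3.1, compactness and the implicit function theorem, there are exactly three. They are regular and close to $a$, $b$ and $c$. Their components outside the supports of $a$, $b$ and $c$ are $\Theta(\kappa)$.

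*The path stays in a compact set.* Let $\rho>0$ be a lower bound for the components of the points in $V$ and in small neighbourhoods of the equilibria. Let $v$ be such a point, and put $\tau=\kappa/20$.

As long as $t\le1-\tau$, all vertices used have components at least $\rho\tau/2$, and $\bar f$ is close to $f$. At $t=1-\tau$, an index with $y_h=0$ would have $f_h\ge14$, while an index with $y_l\ge1/4$ would have $f_l\le4$. This contradicts (2.1), so $t<1-\tau$ throughout.

We choose the economy to agree with $z$ on the prices with all components at least $\rho\tau/2$. Every round then ends close to an equilibrium, with all four indices maximal.

*The next round.* Let $v$ be an end point near $a$ or $c$, and let $\nu$ be the value of $\operatorname{Var}$ at $v$ in the round just completed. If $\nu=0$, then $v$ is a vertex and an equilibrium. Suppose $\nu>0$.

Up to a common constant, $\pi=f(v)$ equals $f(v)-\bar f(v)$. Since $v_2,v_3>1/4$ and $\kappa/x_4$ is convex,
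$$r:=\pi_2-\pi_3=(\eta+O(\kappa))\nu>0,\qquad \pi_4-\pi_3\le O(\kappa)\nu=o(1)\,r .$$
In particular $v$ is not an equilibrium. On the next path, Lemma 2.1(a) and (b) give, with $s=(1-t)/t$,
$$\bar f_h(x)/t=s\pi_h+(Py)_h+B_h+o(1),$$
where
$$B_h=\frac1t\Big(\frac\kappa{x_h}-\frac{(1-t)\kappa}{v_h}\Big)=\frac\kappa{x_h}\Big(2-t-\frac{(1-t)y_h}{v_h}\Big).$$
The first expression and convexity give $B_h\le\kappa/y_h$. The second gives $-\kappa/v_h^2\le B_h\le2\kappa/x_h$. In particular $B_2,B_3\ge-16\kappa$.

Suppose that 3 is maximal and $B_3\le8\kappa$. Comparing index 3 with index 2 and using (3.1), we get
$$sr\le2,\qquad y_3+y_4\ge0.49.\tag{6.1}$$
If 4 is maximal as well, comparing it with index 3 and using (3.2) gives
$$B_4\ge9y_3-4.01.\tag{6.2}$$

If $y_3\in[0.46,0.48]$, then (6.1) applies, so $y_4\ge0.01$ and 4 is maximal. Now (6.2) gives $B_4\ge0.13$, whereas $B_4\le100\kappa$. So $y_3$ avoids this interval. Near $v$ we have $y_3=0$, because $\pi_3<\pi_2$. Hence $y_3<0.46$ along the whole path.

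Suppose the path ended near $a$ or $c$. There $B_3\le2\kappa/x_3\le8\kappa$, so (6.1) and (6.2) apply. They give $y_4\ge0.03$ and $B_4\ge-5$. But $x_4$ and $v_4$ are $\Theta(\kappa)$, and $x_4\ge ty_4$ forces $t\le1/2$. Thus
$$B_4\le(\kappa/x_4)(2-0.015/v_4),$$
which tends to $-\infty$ as $\kappa\to0$. This contradiction shows that the path ends near $b$.

The mirror image of this argument shows that a restart near $b$ ends near $a$. ∎

## 7. Convergence of the restarts

Regularity is therefore not enough for convergence. We now give a condition that is. Let $x^*$ be a strictly complementary solution, and let $F$ be the smallest face of $S$ containing it. The *linearized problem* at $x^*$ is the problem on $F$ for
$$L(y)=Df(x^*)(y-x^*).$$
We call $x^*$ *stable* if it is the only solution of this problem on the whole of $F$. A stable solution is regular, since a singular derivative would give a segment of solutions.

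**Theorem 7.1.** *Let $x^*$ be stable, and let $Df$ be Lipschitz near $x^*$. There are a neighbourhood $W$ of $x^*$ in $F$ and constants $C,m_0$ with the following property. If $v\in W$, $d=|v-x^*|$ and $m\ge m_0$, then the round stays in $F$ and within distance $Cd$ of $v$. It takes at most $C(1+md)^n$ pivot steps, and*
$$|x^+-x^*|\le C\min\{d/m,\ m^{-2}\}.$$

**Proof.** We may assume that $F$ is not a point. Take $W$, $t_0$ and $1/m_0$ small. At points of the path with $0<t\le t_0$, no index outside the support of $x^*$ is maximal. So $y$ lies in the relative boundary of $F$. On that boundary, by stability and compactness,
$$\max_{y'\in F}L(y)^T(y'-y)\ge\psi_0>0 .$$
By Lemma 2.1(c),
$$\bar f(x)=f(x^*)+tL(y)+O\big(d+t(t+1/m)\big).$$
For $y'\in F$ we have $f(x^*)^T(y'-y)=0$, and (2.1) gives $\bar f(x)^T(y'-y)\le0$. Hence
$$t\psi_0=O\big(d+t(t+1/m)\big).$$
For small $t_0$ and $1/m_0$, it follows that $t\le C'd$ whenever $t\le t_0$. Shrink $W$ so that $C'd<t_0$. By continuity, $t\le C'd$ on the whole path.

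The simplices generated thus lie in the first $O(1+md)$ layers of the triangulation. These contain $O((1+md)^n)$ simplices, and none is generated twice.

The point $x^+$ has the same support as $x^*$, so $\bar f(x^+)$ is orthogonal to $F$. The projection of $f(x^+)$ on the directions of $F$ is therefore $O(\operatorname{Var}(x^+))$. Regularity and Lemma 2.1(a) give the last estimate. ∎

**Corollary 7.2.** *Suppose that $Df$ is Lipschitz on $S$ and that every solution is stable. There is an $m_0$ such that the procedure stops or converges from every $x^0$, provided $m_k\ge m_0$ for all large $k$. The errors $d_k$ then eventually satisfy $d_k\le Cd_{k-1}/m_k$. In particular:*

(a) *on a fixed grid with $m\ge m_0$, the convergence is at least linear;*

(b) *for $m_k=2^{k-1}$ we have $d_k\le2^{-k^2/2+O(k)}$, and accuracy $E$ takes $O(\sqrt{\log(1/E)})$ pivot steps, with constants depending on $f$ and $x^0$.*

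**Proof.** The solutions are isolated, so there are finitely many. For large $m$, $\bar f$ is uniformly close to $f$. By strict complementarity, every round then ends in one of the neighbourhoods $W$, which we take to be balls in $F$. For $m_0>2C$, Theorem 7.1 applies to all later rounds. In (b), $m_kd_{k-1}$ is bounded, and hence so is the number of steps per round. ∎

Stability cannot simply be dropped from Theorem 7.1. Let $f$ be affine, and let $y$ be a solution of the linearized problem on the relative boundary of $F$. Start at any $v$ strictly between $x^*$ and $y$, close to $x^*$. Then (2.1) holds along the segment from $v$ towards $y$, over a length that does not shrink as $v\to x^*$. If $y$ is a strictly complementary vertex, the algorithm follows this segment. This is the situation at the solution $a$ of Section 3, for $N=1$ and $y=e(2)$.

A strictly complementary solution is stable whenever $u^TDf(x^*)u<0$ for all directions $u\ne0$ of $F$. Indeed, a solution $y$ of the linearized problem satisfies $L(y)^T(x^*-y)\le0$. This covers a positive equilibrium of an exchange economy at which $Dz$ has positive off-diagonal entries. There $\operatorname{diag}(x^*)Dz(x^*)\operatorname{diag}(x^*)$ has zero row and column sums, which gives the required definiteness.

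Finally, the equilibrium reported for Game 1 of [2] is stable. Put $u_j=y_{j,1}-x^*_{j,1}$. The linearized advantages of the three players' first strategies are
$$\tfrac{35}3u_2-\tfrac97u_3,\qquad-\tfrac{18}5u_3,\qquad\tfrac{50}7u_1-\tfrac75u_2 .$$

- If $u_3>0$, then $u_2=-3/7$ and $u_1=-1/5$. The third advantage is then negative, a contradiction.
- If $u_3<0$, then $u_2=4/7$ and $u_1=4/5$. The third advantage is then positive, a contradiction.
- If $u_3=0$, then $u_1=49u_2/250$ lies strictly between its bounds. So the first advantage vanishes, and $u=0$.

Table 3 of [2] reports the accuracies $6\cdot10^{-2}$, $3\cdot10^{-3}$, $9\cdot10^{-5}$, $7\cdot10^{-7}$ and $5\cdot10^{-9}$ for this game. The gain per round grows, in agreement with Theorem 7.1. In the example of Theorem 4.2, the gain averages only a factor of four per round, while the number of pivot steps in round $k$ is at least $2^{k-1}$.
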